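# A One-Step Variational Proof of the Local Sample-based Optimal Transport Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the main theorem of Kuang and Tabak on sample-based optimal transport. The theorem states that, for $C^1$ features satisfying a rank condition and for nearby feature means, the feature-matching equations have a locally unique solution. This solution minimizes the cost globally, and its potential is convex in a prescribed compact set on which the features are $C^2$. The proof minimizes a single penalized cost and uses no inverse function or fixed point theorem. For features with Lipschitz gradients, a sharp radius of solvability is also obtained. The separate global convergence claims of the same paper are shown to fail as stated. Convergence is proved for a variant of their transport algorithm with two alternating time partitions, when the source density is positive exactly on an open convex set.

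## 1 Introduction

Monge's transport problem asks for the cheapest map carrying one probability measure onto another. For the quadratic cost, finite second moments and an absolutely continuous source, the answer is the gradient of a convex function [5]. In data analysis, however, the measures are seen only through samples. Kuang and Tabak [14] therefore require only that the empirical means of finitely many feature functions agree, and they build the potential from the same features. The result is a finite-dimensional minimization under nonlinear equality constraints.

Their main theorem [14, Theorem 3.5], so called in the discussion that follows its statement, solves this problem when the two vectors of feature means are close. Essid, Laefer and Tabak [9] recover the local solution within an adversarial formulation, and Maurais and Marzouk [15] quote the theorem in deriving a sampling method. We know of no proof other than the original one. It applies the inverse function theorem and then shrinks the resulting neighborhoods twice, once for optimality and once for convexity.

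That citation carries the whole difficulty, since the theorem contains the local bijectivity of nondegenerate $C^1$ maps as a special case (Section 2.3). The usual proofs of local bijectivity use a contraction on an invariant ball [16], least squares with a boundary estimate [17], or induction on the dimension [7]. Ekeland [8, Theorem 2] obtains local surjectivity by applying his variational principle to the norm of the residual.

In this article we prove the full theorem directly. After orthonormalizing the features, we minimize the root mean square displacement plus twice the mismatch of the feature means. Comparison with one competitor shows that the mismatch vanishes. The device is an exact penalty, which goes back to Zangwill [20] among others; see [12] for its links with local solvability. The closest earlier argument is Ekeland's. Our contribution is to observe that, in the right coordinates, the transport cost itself can serve as his perturbation term, so that one minimization both solves the equations and finds the optimal map.

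The presentation proceeds as follows. Section 2 contains the complete proof of the main theorem. The next two sections are complements, and that proof does not depend on them. Section 3 gives an explicit neighborhood of solvability for features with Lipschitz gradients. Section 4 explains why the convergence theorems of [14] cannot be reproved as stated, and proves a substitute for a modified algorithm under a convexity assumption on the source. Section 5 lists what remains open.

## 2 Solving the local sample-based problem

### 2.1 The formulation

Let $x_1,\dots,x_N$ and $y_1,\dots,y_{N'}$ be points of $\mathbb R^d$, and let $F=(F_1,\dots,F_M):\mathbb R^d\to\mathbb R^M$ be a $C^1$ vector of features. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Set

$$a=\frac1N\sum_{i=1}^N F(x_i),\qquad b=\frac1{N'}\sum_{i=1}^{N'}F(y_i),$$

$$A_i=DF(x_i)\in\mathbb R^{M\times d},\qquad A=(A_1\ \cdots\ A_N),\qquad Q=\frac1N AA^T.$$

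The admissible potentials are

$$\phi_s(x)=\tfrac12|x|^2+s\cdot F(x),\qquad s\in\mathbb R^M.$$

The map $\nabla\phi_s$ sends $x_i$ to $x_i+A_i^Ts$. The transported feature means and the cost are therefore

$$G(s)=\frac1N\sum_{i=1}^N F(x_i+A_i^Ts),\qquad J(s)=\sum_{i=1}^N|A_i^Ts|^2=N\,s^TQs.$$

**Definition 2.1** ([14]). The *sample-based Monge–Ampère equation* is $G(s)=b$. The *sample-based optimal transport problem* is to minimize $J$ over all its solutions $s\in\mathbb R^M$.

### 2.2 The main theorem

**Theorem 2.2** (Kuang–Tabak). *Suppose that $A$ has full row rank. There are open sets $U\ni0$ and $V\ni a$ with the following properties.*

*(I) $G$ maps $U$ bijectively onto $V$.*

*(II) For each $b\in V$, the solution $s^*\in U$ of $G(s)=b$ is the unique minimizer of $J$ among all solutions in $\mathbb R^M$.*

*(III) Given a compact set $\mathscr X$ on which the features are $C^2$, the sets $U,V$ can be chosen so that also $D^2\phi_{s^*}\ge\frac12I$ on $\mathscr X$ for every $b\in V$. In particular, $\phi_{s^*}$ is convex in $\mathscr X$.*

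As in [14], the uniqueness in (I) is within $U$. There may be other solutions, and (II) says that they cost more. The meaning of (III) for a nonconvex $\mathscr X$ is discussed after the proof.

*Proof.* By the rank assumption, $Q$ is positive definite. Replace $F$ by $Q^{-1/2}F$ and $s$ by $Q^{1/2}s$. This preserves the potentials and their costs, and multiplies $a$, $b$ and the values of $G$ by $Q^{-1/2}$. We may thus assume that $Q=I$. Then $J(s)=N|s|^2$, $G(0)=a$, and

$$DG(s)=\frac1N\sum_{i=1}^N DF(x_i+A_i^Ts)\,A_i^T \tag{2.1}$$

is continuous and equals $I$ at $s=0$.

Choose a ball $B=\{|s|<r\}$ on which $\|DG-I\|\le\frac13$. For (III), take $r$ small enough that also $\|\sum_j s_jD^2F_j(x)\|\le\frac12$ on $B\times\mathscr X$, which is possible because the Hessians are bounded on $\mathscr X$. Integration along a segment gives

$$|G(t)-G(s)-(t-s)|\le\tfrac13|t-s|,\qquad s,t\in B. \tag{2.2}$$

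In particular, $G$ is injective on $B$. Define the open sets $V=\{b:|b-a|<r/2\}$ and $U=B\cap G^{-1}(V)$.

Fix $b\in V$. The continuous function

$$P(s)=|s|+2\,|b-G(s)|$$

tends to infinity with $|s|$, so it has a minimizer $s^*$ on $\mathbb R^M$. Put $e=b-G(s^*)$. Since

$$|s^*|+2|e|=P(s^*)\le P(0)<r,$$

both $s^*$ and $s^*+e$ lie in $B$. For these two points, (2.2) reads $|G(s^*+e)-b|\le\frac13|e|$. Hence

$$|s^*|+2|e|=P(s^*)\le P(s^*+e)\le|s^*|+|e|+\tfrac23|e|,$$

which forces $e=0$. This proves (I). Any other solution lies outside $B$, so its norm exceeds $|s^*|$, which proves (II). Part (III) holds because $s^*\in B$. ∎

### 2.3 Discussion of the proof

**Convexity on general compact sets.** The Hessian bound gives convexity along every segment in $\mathscr X$, which is what the proof in [14] establishes. If $F$ is $C^2$ on a neighborhood of $\mathscr X$, a stronger reading also holds. There is a constant $\kappa$ such that

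$$|F(x')-F(x)-DF(x)(x'-x)|\le\kappa|x'-x|^2,\qquad x,x'\in\mathscr X.$$

This follows from Taylor's formula for nearby pairs and from boundedness for the others. If we take $r\kappa\le\frac12$, then $\phi_{s^*}$ lies, on $\mathscr X$, above its tangent planes at points of $\mathscr X$. It therefore agrees there with their supremum, a convex function on $\mathbb R^d$.

**What any proof must contain.** Take $N=1$, $x_1=0$, $M=d$, and any $C^1$ map $F$ with $DF(0)=I$. Then $G=F$, and (I) is the local bijectivity assertion of the inverse function theorem. Every proof of Theorem 2.2 must therefore establish that assertion or import it.

**What has been removed.** Beyond linear algebra, the proof above uses only the mean value inequality and the extreme value theorem. The original argument needs local bijectivity and also the openness of $G$, because it defines its smaller target neighborhoods as images. Here there is one ball and $U$ is a preimage, so continuity of $G$ suffices. In comparison with [7, 16, 17], there is no induction, iteration or boundary estimate. In comparison with [8], there is no variational principle and no differentiation of the norm, because the competitor $s^*+e$ is a full step.

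## 3 The size of the neighborhood

No explicit size for $V$ is given in [14]. For features with Lipschitz gradients, the normalization above yields one in terms of a single constant, which also controls convexity.

**Theorem 3.1.** *Suppose that $A$ has full row rank and that, for some $L>0$,*

$$\|Q^{-1/2}(DF(x)-DF(x'))\|\le L|x-x'|,\qquad x,x'\in\mathbb R^d.$$

*Then (I) and (II) hold with*

$$V=\Big\{b:|Q^{-1/2}(b-a)|<\frac1{2L}\Big\},\qquad U=\Big\{s:|Q^{1/2}s|<\frac1L\Big\}\cap G^{-1}(V),$$

*and $\phi_{s^*}$ is strongly convex on $\mathbb R^d$ for every $b\in V$. The constant $\frac12$ in the definition of $V$ cannot be increased.*

Once the estimate (3.1) below is available, the existence argument is Kantorovich's analysis of Newton's method with a frozen Jacobian [13, Chapter XVIII].

*Proof.* Normalize so that $Q=I$. By (2.1) and the Cauchy–Schwarz inequality,

$$|(DG(s)-I)w|\le\frac LN\sum_{i=1}^N|A_i^Ts|\,|A_i^Tw|\le L|s|\,|w|. \tag{3.1}$$

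Thus $s-G(s)$ is $L\rho$-Lipschitz on $\{|s|\le\rho\}$, and $G$ is injective on $\{|s|<1/L\}$. Integrating (3.1) also gives $|G(s)-a-s|\le\frac L2|s|^2$.

Let $\delta=|b-a|<1/(2L)$ and $\rho=(1-\sqrt{1-2L\delta})/L$. Then $L\rho<1$ and $\delta+\frac L2\rho^2=\rho$. It follows that $s\mapsto s+b-G(s)$ is a contraction of $\{|s|\le\rho\}$ into itself. Its fixed point $s^*$ solves $G(s)=b$, and every other solution has norm at least $1/L$. This proves (I) and (II).

The map $x\mapsto DF(x)^Ts^*$ is $L\rho$-Lipschitz. Therefore

$$(\nabla\phi_{s^*}(x)-\nabla\phi_{s^*}(x'))\cdot(x-x')\ge\sqrt{1-2L\delta}\;|x-x'|^2,$$

which is strong convexity.

For sharpness, take the single feature $F(u,v)=\frac12(u^2-v^2)$ on $\mathbb R^2$, the source point $(1,0)$ and the target point $(0,\varepsilon)$ with $\varepsilon>0$. Then $Q=L=1$ and $|b-a|=\frac12(1+\varepsilon^2)$. There is no solution, because $G(s)=\frac12(1+s)^2\ge0>b$. ∎

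## 4 The theoretical algorithms

Section 2 of [14] concerns measures rather than samples. Let $\mu_1,\mu_2$ be probability measures on $\mathbb R^d$ with finite second moments. For a transfer plan $\pi$ between them, let $C(\pi)=\int|x-y|^2\,d\pi$, and let $\nu_t$ be the law under $\pi$ of $z_t=(1-t)x+ty$. We write $W_2$ for the quadratic Wasserstein distance.

**Definition 4.1.** An *$m$-step* chooses a random vector $(Z_0,\dots,Z_m)$ in which each pair $(Z_{k-1},Z_k)$ couples $\nu_{(k-1)/m}$ and $\nu_{k/m}$ optimally. It then replaces $\pi$ by the law of $(Z_0,Z_m)$.

With equal weights, the transport algorithm of [14] repeats $K$-steps for a fixed $K$, gluing the couplings into a Markov chain. The basic barycenter algorithm pushes a measure forward by the weighted average of its optimal maps to the given measures.

We use the following standard facts.

**(a)** The transfer plans between $\mu_1$ and $\mu_2$ form a $W_2$-compact set, on which $C$ is continuous [19, Chapters 4 and 6].

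**(b)** A plan is optimal if and only if it is concentrated on the subdifferential of a lower semicontinuous convex function. If the first marginal is absolutely continuous, the optimal plan is unique and is induced by the gradient [18, Theorem 2.12].

**(c)** Let $f$ be finite and convex on an open convex set. At almost every $x$ there is a symmetric matrix $H_f(x)$ such that

$$\nabla f(x')=\nabla f(x)+H_f(x)(x'-x)+o(|x'-x|)$$

along points of differentiability. The distributional Hessian of $f$ dominates $H_f(x)\,dx$ [10, Sections 6.3–6.4], [19, Theorem 14.25].

### 4.1 A nonoptimal fixed point

Theorems 2.11 and 2.12 of [14] assert that these algorithms converge to the optimum from any starting point. For barycenters, nonoptimal fixed points are already known [2, Example 3.1], [3]. The sufficient condition in [1, Remark 3.9] requires an identity at every point, and validity almost everywhere is not enough. The next example covers the transport algorithm too. Its geometry is the one used by Hertrich, Chambolle and Delon [11, Section 4.1] for rectified flows.

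**Proposition 4.2.** *There are compactly supported, absolutely continuous $\mu_1,\mu_2$ on $\mathbb R^2$ and a nonoptimal plan that is fixed by the $m$-step for every $m\ge2$. Its midpoint $\nu_{1/2}$ is fixed by the equal-weight barycenter algorithm but is not the barycenter.*

*Proof.* Let $\sigma=\pm1$ be a fair sign, and let $\xi$ be independent of it and uniform on $[-\varepsilon,\varepsilon]^2$, with $\varepsilon=1/16$. Let $\rho_h$ be the law of $\sigma(1,h)+\xi$.

Suppose that $|h|\le2$, $|h'-h|\le2$ and $hh'\ge-4/9$. Near the support of $\rho_h$, put

$$g(z)=\tfrac12|z|^2+(h'-h)\operatorname{sgn}(z^{(1)})\,z^{(2)}.$$

Then $\nabla g$ sends $\sigma(1,h)+\xi$ to $\sigma(1,h')+\xi$. For $z,z'$ in the support, with first coordinates of signs $\sigma,\sigma'$,

$$g(z')-g(z)-\nabla g(z)\cdot(z'-z)=\tfrac12|z'-z|^2+(h'-h)(\sigma'-\sigma)\,z'^{(2)}.$$

This is nonnegative if $\sigma=\sigma'$. Otherwise it is at least

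$$\big[2(1+h^2)-12\varepsilon\big]+\big[2(h'-h)h-4\varepsilon\big]=1+2hh'>0.$$

So $g$ agrees on the support with the supremum of its tangent planes there. By (b), $\nabla g$ is the unique optimal map from $\rho_h$ to $\rho_{h'}$.

Take $\mu_1=\rho_2$ and $\mu_2=\rho_{-2}$, and let $\pi$ couple $\sigma(1,2)+\xi$ with $\sigma(1,-2)+\xi$. Then $\nu_{k/m}=\rho_{2-4k/m}$. Consecutive values of $2-4k/m$ have a nonnegative product, except for one product $-4/m^2\ge-4/9$ when $m$ is odd. The preceding paragraph thus applies to every segment, and the $m$-step returns $\pi$. Likewise, the optimal maps from $\rho_0$ to $\rho_{\pm2}$ average to the identity.

However, $C(\pi)=16$, whereas coupling $\sigma(1,2)+\xi$ with $\sigma(-1,2)+\xi$ gives a plan with the same marginals and cost $4$. The midpoint of that plan is within distance $1$ of both measures, while $\rho_0$ is at distance $2$ from each. ∎

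Thus Theorems 2.11 and 2.12 of [14] are false as stated. The case $m=2$ also contradicts the sufficiency parts of Theorems 2.3 and 2.4 there.

### 4.2 Convergence with two alternating partitions

**Theorem 4.3.** *Let $\mu_1,\mu_2$ have finite second moments. Suppose that $\mu_1$ has a density that is positive almost everywhere on an open convex set $\Omega$ and zero outside it. Fix $K\ge2$. Starting from any transfer plan, apply $K$-steps and $(K+1)$-steps alternately. Then the plans $\pi^n$ converge in $W_2$ to the optimal plan.*

The theorem allows $\Omega=\mathbb R^d$. By Proposition 4.2, absolute continuity alone would not suffice. Alternating partitions are familiar from Birkhoff's curve shortening [4]. The descent inequality below is from [14], and the treatment of limit points parallels [2, Theorem 3.6] and [6, Section 3.3].

*Proof.* Define

$$E_m(\pi)=m\sum_{k=1}^m W_2^2(\nu_{(k-1)/m},\nu_{k/m}).$$

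This is continuous in $\pi$, and $E_m(\pi)\le C(\pi)$. Equality holds exactly when every pair $(z_{(k-1)/m},z_{k/m})$ is optimally coupled. In that case we call $\pi$ *$m$-stationary*.

If the step applied to $\pi^n$ is an $m$-step, expanding squares gives

$$C(\pi^{n+1})+m\sum_{k=1}^m\mathbb E\Big|Z_k-Z_{k-1}-\frac{Z_m-Z_0}{m}\Big|^2=E_m(\pi^n)\le C(\pi^n). \tag{4.1}$$

The costs decrease to a limit. Hence both the sum in (4.1) and the gap $C(\pi^n)-E_m(\pi^n)$ tend to zero.

*Limit points are stationary for both partitions.* Let $\pi^{n_j}\to\pi$. After passing to a subsequence, we may assume that the same $m$ is used at every $n_j$ and, by (a), that $\pi^{n_j+1}\to\pi'$. By continuity, $\pi$ is $m$-stationary.

Let $\Phi(x,y)=(x,z_{1/m})$. The term $k=1$ in (4.1) shows that the laws of $(Z_0,Z_1)$ converge in $W_2$ to $\Phi_\sharp\pi'$. This limit is therefore an optimal coupling of $\mu_1$ with the interpolant $\nu_{1/m}$ of $\pi$. So is $\Phi_\sharp\pi$, by stationarity. Uniqueness in (b) and the invertibility of $\Phi$ give $\pi'=\pi$. Applying (4.1) at the indices $n_j+1$ now shows that $\pi$ is stationary for the other partition as well.

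*Such a plan is optimal.* By (b), $z_{1/K}=\nabla f(x)$ holds $\pi$-almost everywhere for some convex $f$. This function is finite on a dense subset of $\Omega$, hence on all of $\Omega$. Thus $y=\nabla\psi(x)$, where

$$\psi=Kf-\tfrac{K-1}{2}|x|^2.$$

Write $T_t=(1-t)\,\mathrm{id}+t\nabla\psi$. Since subdifferentials are monotone, stationarity and (b) give a set $S$ of full Lebesgue measure in $\Omega$ such that

$$(T_s(x')-T_s(x))\cdot(T_t(x')-T_t(x))\ge0,\qquad x,x'\in S, \tag{4.2}$$

whenever $s,t$ are consecutive nodes of either partition.

Take $x\in S$ at which the expansion in (c) holds. Let $v$ be a unit eigenvector of $H=KH_f(x)-(K-1)I$, with eigenvalue $\tau$. Since $S$ is dense in $\Omega$, we can let $x'\to x$ within $S$ with $(x'-x)/|x'-x|\to v$. Dividing (4.2) by $|x'-x|^2$ yields

$$(1-s+s\tau)(1-t+t\tau)\ge0.$$

If $\tau<0$, the function $t\mapsto1-t+t\tau$ changes sign at a point of $(0,1)$. By the last inequality, this point must be a node of both partitions. That is impossible, since $K$ and $K+1$ are coprime.

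Hence $H\ge0$ almost everywhere. By (c), the distributional Hessian of $\psi$ is nonnegative, so $\psi$ is convex on the convex set $\Omega$. Applying (b) to its lower semicontinuous convex extension shows that $\pi$ is the unique optimal plan. All limit points thus coincide, and (a) gives convergence of the whole sequence. ∎

## 5 Conclusions and future work

In orthonormal features, the sample-based transport cost is a multiple of $|s|^2$ and the constraint map has derivative $I$ at the origin. The full local theorem of Kuang and Tabak then follows from one minimization and one comparison. When the feature gradients are Lipschitz, the same coordinates give the sharp radius $1/(2L)$.

Theorem 4.3 is narrower than the convergence claims of [14], since it restricts the source and modifies the algorithm. We have not determined whether a single fixed partition suffices under the same hypothesis. We also make no convergence claim for the barycenter algorithms or for the sample-based iterations.
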